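# On the Worst Case Cost of Weight Convergence in Contractive Elman Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dead zone training of an Elman network (EN) leaves a prediction error as large as the dead zone. This paper studies the cost of bringing that error within $\varepsilon$ of the disturbance bound while the weights converge. The EN has $h$ inputs, $m$ logistic hidden neurons, and $p=m(m+h)$ hidden-layer weights, confined to a convex body on which the context matrix is a contraction. The data come from such an EN with nonzero output weights, arbitrary bounded inputs, and a positive disturbance bound. As $\varepsilon\to0$ with the network size fixed, every deterministic algorithm needs, in the worst case, $\Omega(\varepsilon^{-(p-1)/2})$ weight updates and a weight path of length $\Omega(\varepsilon^{-(p-2)/2})$. Both bounds gain a factor $1/\varepsilon$ if the disturbance bound is only known to lie in an interval. When the output weights are known and the context weights are at most $1/(4m)$ in magnitude, an adaptive dead zone algorithm attains these orders (the path length for $p\ge3$). With a known disturbance bound and a fixed, correct output layer, the best possible bound on the growth of the weight error tends to a factor of two, from almost every initial point. The lower bounds rest on a proof that, at generic weights, the inputs locally control all derivatives of the hidden state with respect to the weights, up to any fixed order.**

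***Index Terms*—Adaptive dead zone, Elman networks (ENs), lower bounds, online training, weight convergence.**

## I. Introduction

Online training of an Elman network (EN) [2] can drift when the targets are disturbed. Song [1] addressed this with an adaptive dead zone, which suspends learning when the error is below an estimated threshold. Theorem 2 of [1] states two properties of the resulting hidden-layer training. The sum of the squared weight error and the squared threshold error never increases, and the prediction error is asymptotically below an ideal threshold. That threshold is at least $m$ times the equivalent disturbance, where $m$ is the number of hidden neurons. It is natural to ask how close to the disturbance level any algorithm can bring the error, and what then happens to the weights.

Finite convergence to a prescribed tolerance goes back to Yakubovich [3], and Sokolov [4] treats linear plants with unknown disturbance bounds. Ho *et al.* [5] obtain a bounded parameter path when the parameters consistent with the data form convex sets. For nonconvex sets, their mistake bound involves a packing number. With $p$ weights and tolerance $\varepsilon$, a packing argument gives $O(\varepsilon^{-p})$ updates; net elimination is also used in [6].

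Existing lower bounds concern other models. For binary classes, the mistakes of a learner that must stay in the class are characterized by the Littlestone dimension and the dual Helly number [7]. Specific bounds are known for geometric concepts [8] and sign networks [9]. Doron-Arad *et al.* [6] give cumulative loss bounds and conditional computational bounds for feedforward ReLU networks. We know of no earlier lower bound that is a power of $1/\varepsilon$, and no matching upper bound, for the weight updates of a fixed contractive recurrent network.

This paper proves three results for deterministic algorithms, worst case data, contractive ENs with nonzero true output weights, and small $\varepsilon$. Theorem 1 shows that $\Omega(\varepsilon^{-(p-1)/2})$ updates are necessary when the disturbance bound is known, and $\Omega(\varepsilon^{-(p+1)/2})$ when it must be estimated. It also bounds the length of the weight path. Theorem 2 matches these bounds up to constant factors when the output layer is known and the context weights are small (for the path length, when $p\ge3$). Theorem 3 shows, for a known bound and a fixed output layer, that the weight error can be forced to almost double, and that doubling suffices.

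The adversary follows Angluin's argument for singletons [10]: it refutes the learner's current weights and little else. The main work is to show that an EN admits such refutations. For this purpose we prove that all higher order weight sensitivities of an EN are accessible from its input. The rank argument and the use of saturating inputs come from work on the accessibility of states [11]–[13]. The upper bound combines center of gravity cuts [14], [15] with stages like those of level methods [16]. A counting argument removes the logarithmic factor that such cuts usually carry.

Section II defines the problem and the algorithm. Section III states and proves the bounds. Section IV gives examples, and Section V lists what remains open.

## II. ENs and Dead Zone Training Algorithms

### A. EN Structure and the Training Problem

As in [1], let $f(z)=1/(1+e^{-4z})$, applied componentwise. Then $f'(z)=4f(z)(1-f(z))=1/\cosh^2(2z)\le1$. For inputs $x(t)\in X=[0,1]^h$, the EN is

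$$s(t)=f(Ux(t)+As(t-1)),\qquad y(t)=f(Cs(t)),\qquad s(0)=\tfrac12\mathbf 1\in\mathbb R^m. \tag{1}$$

The hidden-layer matrix $W=[U\ A]$, called $W^{1,0}$ in [1], has $p=m(m+h)$ entries. The number of outputs is arbitrary. Write $s_t(W)$ and $y_t(W,C)$ for the signals obtained when the weights are constant from the start. Unmarked norms are Euclidean (Frobenius), and $\|A\|_\infty$ is the largest absolute row sum. Assumption (A1) holds throughout, and (A2) only where stated.

- **(A1)** The weights lie in $\mathcal W\times\mathcal C$. The set $\mathcal W\subset\mathbb R^p$ is compact and convex with nonempty interior, and $\|A\|_\infty<1$ on $\mathcal W$. The set $\mathcal C$ is compact and contains a known matrix $C^*$ with no zero entry.
- **(A2)** $|A_{ij}|\le1/(4m)$ on $\mathcal W$.

Fix $0<\Delta_0\le\Delta_1$. A sequence of inputs $x(t)\in X$ and targets $u(t)$ is *admissible with bound* $\Delta\in[\Delta_0,\Delta_1]$ if, for some *teacher* $W^*\in\mathcal W$,

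$$u(t)=y_t(W^*,C^*)+\nu(t),\qquad \|\nu(t)\|_\infty\le\Delta\quad\forall t. \tag{2}$$

The inputs need not be delayed targets. The case $\Delta_0=\Delta_1$ is that of a known bound.

A training algorithm is any deterministic rule that selects $\theta(t)=(W(t),C(t))\in\mathcal W\times\mathcal C$ from the samples before time $t$. It runs (1) with these weights and has error $e(t)=u(t)-y(t)$. It is *$\varepsilon$-accurate* if, on all data admissible with any bound $\Delta$, the weights converge and

$$\limsup_{t\to\infty}\|e(t)\|_\infty\le\Delta+\varepsilon. \tag{3}$$

Its number of updates and its path length are

$$N=\#\{t:\theta(t+1)\ne\theta(t)\},\qquad L=\sum_t\|\theta(t+1)-\theta(t)\|.$$

Both are infinite if the weights fail to converge. Put

$$\Lambda=1+(\Delta_1-\Delta_0)/\varepsilon.$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the network size, $\mathcal W$, $\mathcal C$, $C^*$, and $\Delta_0$. They do not depend on $\varepsilon$, $\Delta_1$, or the algorithm.

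*Lemma 1:* The following hold for all input sequences.

a) The gradient and Hessian in $W$ of each output $y_{t,k}(W,C^*)$ have norm at most a constant $H$ on $\mathcal W$.

b) If $\theta(t)\to(W,C)$, then $y(t)-y_t(W,C)\to0$.

c) Under (A2), each of these gradients has norm at least a constant $\gamma>0$.

*Proof:* Let $a=\max_{\mathcal W}\|A\|_\infty<1$ and $z(t)=Ux(t)+As(t-1)$. Each weight derivative of $z(t)$ obeys a linear recursion with matrix $A\operatorname{diag}f'(z(t-1))$, whose $\infty$-norm is at most $a$. The forcing term is bounded once the lower order derivatives are bounded. This gives a). Part b) follows from

$$\|s(t)-s_t(W)\|_\infty\le a\|s(t-1)-s_{t-1}(W)\|_\infty+O(\|W(t)-W\|).$$

For c), let $v$ be the sign vector of row $k$ of $C^*$. Differentiate in the direction $\dot U=0$, $\dot A=v\mathbf 1^T/m$. If $\mu$ is the mean of the entries $s_j$ of $s(t-1)$, then $\dot z(t)=\mu v+A\dot s(t-1)$. If $t=1$ or $\|\dot z(t-1)\|_\infty\le1$, then

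$$|(A\dot s(t-1))_i|\le\frac1m\sum_js_j(1-s_j)\le\mu-\mu^2.$$

By induction, $\mu^2\le v_i\dot z_i(t)\le2\mu-\mu^2\le1$ for all $i$ and $t$. All preactivations are bounded, so $\mu$ and the values of $f'$ are bounded away from zero. Hence so is $\dot y_{t,k}$. ∎

### B. Proposed Adaptive Dead Zone Algorithm

The algorithm keeps $C=C^*$ and a dead zone estimate $\hat\Delta$. Each sample defines *constraints*

$$g(W)=\pm\big(y_{t,k}(W,C^*)-u_k(t)\big)-\hat\Delta. \tag{4}$$

To *query* $W$ means to hold the weights at $W$ until a new sample yields a constraint with $g(W)>0$. That constraint is the *answer* and is recorded. Let $F$ be the maximum of the recorded constraints.

A *stage* with parameter $\eta\le\eta_0=H\operatorname{diam}\mathcal W$ starts with $F\ge-2\eta$ on $\mathcal W$. Its *survivors* are the points of $\mathcal W$ where currently $F\le-\eta$. The stage ends when there are none.

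Divide $\mathbb R^p$ into cubes of side $\rho=b\sqrt\eta$, where the constant $b>0$ satisfies $18pHb^2\le1$ and $b^2\eta_0\le1$. A cube $Q$ is *live* if it contains a survivor. Let $Q^+$ be the intersection of $\mathcal W$ with the concentric cube of side $3\rho$. Let $\ell_{g,Q}$ be the linearization of $g$ at a fixed point of $Q\cap\mathcal W$. By the choice of $b$,

$$|g-\ell_{g,Q}|\le\eta/4\quad\text{on }Q^+. \tag{5}$$

Define the convex set

$$P_Q=\{W\in Q^+:\ \ell_{g,Q}(W)\le-\eta/4\text{ for all recorded }g\}. \tag{6}$$

A stage consists of *rounds*. Each round visits the cubes in depth-first order of nested grids of sides $\rho,2\rho,4\rho,\ldots$, and queries the centroid of $P_Q$ for every cube that is still live. Section III-C shows that these sets have positive volume.

*1) Summary of the Algorithm:*

- Step 0: Set $\hat\Delta=\Delta_0+\varepsilon$.
- Step 1: Discard the recorded constraints and query any point of $\mathcal W$. After the answer, $F\ge-\eta_0$ on $\mathcal W$.
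- Step 2: Run the stages $\eta=\eta_0,\eta_0/2,\ldots$, up to and including the first with $\eta\le\varepsilon/2$.
- Step 3: Increase $\hat\Delta$ by $\varepsilon/2$ and go to Step 1.

*Remark 1:*

- In [1], the dead zone grows with every update. Here it grows only when the data show that no weight matrix fits within $\hat\Delta-\varepsilon/2$.
- The algorithm stores the inputs and solves nonconvex feasibility problems. No computational efficiency is claimed.

## III. Bounds on the Cost of Weight Convergence

### A. Dependence of the Hidden State on the Weights

For $\|A\|_\infty<1$, let $\bar s(W)$ be the unique solution of $s=f(As)$. For a finite input word $\xi$, let $S(W;\xi)$ be the state reached from $\bar s(W)$. It is analytic in $W$ and in the letters of $\xi$.

Call an interior point $W_0=[U_0\ A_0]$ of $\mathcal W$ *generic* if the following hold.

- **(G1)** The entries of the first column of $U_0$ are rationally independent.
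- **(G2)** $A_0$ is invertible, and $A_0^{-1}$ has no zero entry.
- **(G3)** For each $\sigma\in\{\pm1\}^m$, the kernel of $\operatorname{diag}(A_0\sigma)-A_0\operatorname{diag}(\sigma)$ is spanned by $\mathbf 1$.

Almost every point of $\mathcal W$ is generic. For (G3), the kernel always contains $\mathbf 1$, and the choice $A_0=\mathbf 1\sigma^T$ gives $mI-\mathbf 1\mathbf 1^T$, of rank $m-1$. Thus (G3) fails only on a proper algebraic set.

Fix a generic $W_0$ and $k\ge1$. Let $\mathcal J$ be the finite-dimensional algebra of real polynomials in $W-W_0$, modulo terms of degree greater than $k$. Its units are the elements with nonzero constant term.

*Lemma 2:* There is a word $\xi^0$, with letters in the interior of $X$, at which the map

$$\xi\mapsto\big(\text{Taylor polynomial of order }k\text{ of }S(\cdot\,;\xi)\text{ at }W_0\big)\in\mathcal J^m \tag{7}$$

on words of that length has a surjective differential.

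*Proof:* Regard $U$, $A$, and $B=A^{-1}$ as matrices over $\mathcal J$. The Taylor polynomials obey the recursion $S\mapsto f(Z)$, $Z=Ux+AS$, in $\mathcal J^m$. Put $G(Z)=\operatorname{diag}\cosh^2(2Z)$.

*Step 1: Reduction to a span.* Let $R(\xi)$ be the image of the differential of (7) at $\xi$. Appending a letter $x$ gives

$$R(\xi x)=G(Z)^{-1}\big(U\mathbb R^h+AR(\xi)\big).$$

The dimension therefore never decreases. Choose $\xi^0$, with interior letters, to maximize it. For $\xi^0$ and each of its extensions $\xi$ by interior letters, maximality gives $BU\mathbb R^h\subset R(\xi)$ and $R(\xi)=BG(Z)R(\xi x)$.

For $S\in\mathcal J^m$, let $\mathcal D(S)$ be the real span of the vectors

$$BG(Z_1)\cdots BG(Z_l)\,BUv',\qquad l\ge0,\quad v'\in\mathbb R^h, \tag{8}$$

where $Z_1,\ldots,Z_l$ are generated from $S$ by arbitrary inputs in $\mathbb R^h$. If $S$ is the value of (7) at $\xi^0$, these vectors lie in $R(\xi^0)$ for interior inputs, and hence for all inputs by analyticity. It suffices to prove that $\mathcal D(S)=\mathcal J^m$ for every $S$.

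*Step 2: Saturating inputs.* Let $\sigma$ be the sign vector of the first column of $U_0$. For $\beta=\pm1$, put $s^\beta=(\mathbf 1+\beta\sigma)/2$. Let $\mathcal M_j^\beta\subset\mathcal J$ be the space of $j$th components of vectors in $\mathcal D(s^\beta)$. With $\mathbf e_j$ the $j$th coordinate vector, we claim that

$$B\mathbf e_j\,\phi\,\exp\!\big(4\beta\sigma_j(AS)_j\big)\,\mathcal M_j^\beta\subset\mathcal D(S),\qquad\phi\in\{1,U_{j1},\ldots,U_{jh}\}. \tag{9}$$

By (G1), for almost every $v$ near the first coordinate vector of $\mathbb R^h$, the vector $U_0v$ has signs $\sigma$ and the numbers $\lambda_j=|(U_0v)_j|$ are rationally independent. Apply the input $\beta\omega v$ to $S$ and let $\omega\to+\infty$. Since the entries of $U-U_0$ are nilpotent, $E_j=\exp(-4\beta\sigma_jZ_j)$ equals $e^{-4\lambda_j\omega}$ times a polynomial in $\omega$ over $\mathcal J$. Also,

$$G(Z)_{jj}=(E_j^{-1}+2+E_j)/4,$$

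and $f(Z)$ is an analytic function of $E=(E_1,\ldots,E_m)$ with value $s^\beta$ at $E=0$.

Let $\Psi$ be one of the vectors (8), viewed as an analytic function of its starting state. Then $BG(Z)\Psi(f(Z))\in\mathcal D(S)$ for all $\omega$. Expand $\Psi(f(Z))$ in $E$ to an order exceeding $\max\lambda_j/\min\lambda_j$. The whole expression becomes $o(1)$ plus a finite sum of polynomials in $\omega$ times exponentials $e^{4\mu\omega}$. Each rate has the form

$$\mu=\lambda_i-n^T\lambda,\quad -n^T\lambda,\quad\text{or}\quad-\lambda_i-n^T\lambda,$$

with $n$ a vector of nonnegative integers.

Apply any linear functional that vanishes on $\mathcal D(S)$. The finite sum then tends to zero, so its terms with $\mu>0$ vanish. Thus all coefficients of those terms lie in $\mathcal D(S)$. By rational independence, $\mu=\lambda_j$ occurs only in the first form, with $i=j$ and $n=0$. Its polynomial is

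$$\tfrac14B\mathbf e_j\exp\!\big(4\sigma_j\omega((U-U_0)v)_j\big)\exp\!\big(4\beta\sigma_j(AS)_j\big)\Psi_j(s^\beta).$$

The coefficients of $\omega^0$ and $\omega^1$ give (9), because the permitted $v$ span $\mathbb R^h$.

*Step 3: The spaces $\mathcal M_j^\beta$ are ideals.* Put $S=s^\alpha$ in (9) and take component $i$:

$$w(i\alpha,j\beta)\,\phi\,\mathcal M_j^\beta\subset\mathcal M_i^\alpha,\qquad w(i\alpha,j\beta)=B_{ij}\exp\!\big(4\beta\sigma_j(As^\alpha)_j\big). \tag{10}$$

Each $w$ is a unit by (G2). Hence all these spaces have the same dimension, and (10) is an equality for $\phi=1$. The unital subalgebra

$$\mathcal K=\{\phi\in\mathcal J:\phi\mathcal M_j^\beta\subset\mathcal M_j^\beta\}$$

is therefore independent of $(j,\beta)$. It contains every entry of $U$. It also contains the product of the $w$'s around each closed path in the complete directed graph, with loops, on the pairs $(i,\alpha)$.

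Suppose that every element of $\mathcal K$ has zero derivative at $W_0$ in a direction $[\dot U\ \dot A]$. Then $\dot U=0$, and the logarithmic derivatives of the $w$'s sum to zero around closed paths. They are consequently differences of real potentials:

$$\frac{\dot B_{ij}}{(A_0^{-1})_{ij}}+2\beta\sigma_j\big(\dot A(\mathbf 1+\alpha\sigma)\big)_j=t_i^\alpha-t_j^\beta. \tag{11}$$

Let $T=\operatorname{diag}((t_i^++t_i^-)/2)$. Averaging (11) over $\alpha,\beta$ gives $\dot B=TA_0^{-1}-A_0^{-1}T$, so $\dot A=TA_0-A_0T$. Multiplying (11) by $\alpha\beta$ and averaging gives $\dot A\sigma=0$. By (G3), $T$ is a multiple of the identity, and $\dot A=0$.

The differentials of the elements of $\mathcal K$ thus span all linear forms. So $\mathcal K$ contains a system of local coordinates and equals $\mathcal J$. Each $\mathcal M_j^\beta$ is therefore an ideal. It contains every $(BUv')_j$, and one of these is a unit because $A_0^{-1}U_0\ne0$. One of the ideals, and hence each of them, equals $\mathcal J$. Now (9) gives $\mathcal D(S)\supset B\mathcal J^m=\mathcal J^m$. ∎

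Let $c^T$ and $c^{*T}$ denote the first rows of $C$ and $C^*$. The next lemma is an identifiability statement of a known kind [17], [18], proved here in the form needed.

*Lemma 3:* Suppose $c^TS(W;\xi)=c^{*T}S(W_0;\xi)$ for all words $\xi$ over $X$. Then $(W,c)$ is obtained from $(W_0,c^*)$ by permuting the hidden neurons.

*Proof:* We use Sussmann's lemma [17]: if $\varphi_1,\ldots,\varphi_n$ are nonconstant affine functions on $\mathbb R^h$, no two equal up to sign, then $1,\tanh\varphi_1,\ldots,\tanh\varphi_n$ are linearly independent. Note that $f(z)=(1+\tanh2z)/2$.

View the assumed identity as a function of the last letter; it extends to $\mathbb R^h$ by analyticity. The rows of $U_0$ are nonzero and distinct up to sign, and $c^*$ has no zero entry. Thus the $m$ preactivations of $W$ match those of $W_0$ bijectively, up to sign. The matching and the signs are determined by $U$ and $U_0$, so they do not depend on the earlier letters.

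After a permutation, there is a diagonal sign matrix $D$ with $U=DU_0$ and $c=Dc^*$. Writing $S=S(W;\xi)$ and $S^0=S(W_0;\xi)$, we also have, for nonempty $\xi$,

$$S=DS^0+\tfrac12(I-D)\mathbf 1,\qquad AS=DA_0S^0.$$

On one-letter words, the functions $1,S^0_1,\ldots,S^0_m$ are independent. Hence $AD=DA_0$ and $A(I-D)\mathbf 1=0$. By (G2), $A$ is invertible, so $D=I$. ∎

### B. Lower Bound for the Hidden Layer

The adversary uses three kinds of inequalities on $(W,c)$, called *tests*. Fix a generic $W_0$ and $\delta\in(0,1/2]$.

Take $\xi^0$ from Lemma 2 with $k=2$. The map (7) is a submersion near $\xi^0$, so after a small change of $\xi^0$ we may assume that $c^{*T}S(\cdot\,;\xi^0)$ has nonzero gradient at $W_0$. Let $\tau_0$ be its value there.

Consider the Taylor coefficients up to order two of $S(\cdot\,;\xi)-S(\cdot\,;\xi^0)$ at a point $V$. They vanish for $\xi=\xi^0$, and their differential in $\xi$ is surjective at $(V,\xi)=(W_0,\xi^0)$. The implicit function theorem gives $\kappa>0$ and, for each $V$ near $W_0$, a word $\xi^V$ over $X$ with

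$$S(W;\xi^V)-S(W;\xi^0)=\kappa\|W-V\|^2\frac{c^*}{\|c^*\|^2}+O(\|W-V\|^3).$$

The remainder is uniform, since these words have a fixed length. Hence, for small $r>0$, whenever $W$ and $V$ are within $r$ of $W_0$ and $c$ is within $r$ of $c^*$,

$$(1-\delta)\kappa\|W-V\|^2\le c^T\big(S(W;\xi^V)-S(W;\xi^0)\big)\le(1+\delta)\kappa\|W-V\|^2. \tag{12}$$

Decrease $r$ so that the $r$-ball around $W_0$ lies in $\mathcal W$, so that $\max(Hr,6\kappa r^2)\le\Delta_0$, and so that the permuted copies of $W_0$ are more than $3r$ apart.

By Lemma 3 and compactness, there are finitely many words $\zeta_j$ and a number $\chi\in(0,\Delta_0/2]$ with the following property. If weights in $\mathcal W\times\mathcal C$ satisfy $|c^TS(W;\zeta_j)-c^{*T}S(W_0;\zeta_j)|\le2\chi$ for all $j$, then a permuted copy of $(W,c)$ is within $r$ of $(W_0,c^*)$. Call this copy the *normalized* pair. The tests are

$$\pm\big(c^TS(W;\zeta_j)-c^{*T}S(W_0;\zeta_j)\big)\le\chi, \tag{13}$$

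$$\pm\big(c^TS(W;\xi^0)-\tau_0\big)\le0, \tag{14}$$

$$c^TS(W;\xi^V)\ge\tau_0+d. \tag{15}$$

We call (15) the *hole* at $V$ of depth $d\in(0,\Delta_0]$. All tests are invariant under permutations of the neurons. The teachers will lie on

$$\Sigma=\{W:\|W-W_0\|\le r',\ c^{*T}S(W;\xi^0)=\tau_0\}.$$

Here $r'\in(0,r]$ is so small that $\Sigma$ is a smooth piece of hypersurface and its points, with $c=c^*$, pass (13). They also pass (14), and by (12) they violate (15) by at most $d$.

Each test has the form $\pm(c^TS(W;\xi)-\tau)\le0$, with $|c^{*T}S(W;\xi)-\tau|\le\Delta_0$ on $\Sigma$. To *present* it at level $\Delta\ge\Delta_0$, feed a run of zero inputs followed by $\xi$. By contraction, the run can be made so long that the final first output of every fixed network in $\mathcal W\times\mathcal C$ is within $\varepsilon$ of $f(c^TS(W;\xi))$. Use the targets $y_t(W_0,C^*)$ throughout, except that the first target at the final step is $f(\tau)\mp(\Delta-\varepsilon)$. At that step,

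$$\pm\big(y_{t,1}(W,C)-u_1(t)\big)\in\pm\big(f(c^TS(W;\xi))-f(\tau)\big)+[\Delta-2\varepsilon,\Delta]. \tag{16}$$

Choose $K$ so that $f'\ge3/K$ on an interval containing all possible thresholds $\tau$ and output preactivations. Assume $K\varepsilon\le\min(\chi,\Delta_0/4)$. Presentations have two properties.

- **(P1)** If $W^*\in\Sigma$ violates the test by at most $v\ge0$, its disturbance during the presentation is at most $\Delta+v$. At the final step, (16) lies in $[-\Delta,\Delta+v]$, because $f$ is increasing and 1-Lipschitz. All other target components differ from its outputs by at most $Hr\le\Delta_0$.
- **(P2)** Suppose the test is presented infinitely often at level $\Delta$, in data admissible with bound $\Delta$. Then the limit weights of an $\varepsilon$-accurate algorithm violate it by at most $K\varepsilon$. Indeed, (3), Lemma 1b), and (16) give $\pm(f(c^TS)-f(\tau))\le3\varepsilon$.

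If (P2) applies to (13), the limit can be normalized. If it also applies to (14) and (15), then by (12) the normalized limit satisfies

$$(1+\delta)\kappa\|W-V\|^2\ge d-2K\varepsilon. \tag{17}$$

*Theorem 1:* Assume (A1). For all sufficiently small $\varepsilon$ and every $\varepsilon$-accurate algorithm, there are admissible data on which

$$N=\Omega\big(\Lambda\,\varepsilon^{-(p-1)/2}\big),\qquad L=\Omega\big(\Lambda\,\varepsilon^{-(p-2)/2}\big). \tag{18}$$

This holds even if changes of the output layer are not counted.

*Proof:* Take $\delta=1/2$, $d=4K\varepsilon$, and $\rho=\sqrt{K\varepsilon/\kappa}\le r$. By (17), a repeated hole at $V$ keeps the normalized limit at distance at least $\rho$ from $V$. By (12), every point of $\Sigma$ at distance at least $3\rho$ from $V$ passes that hole.

A ball of radius $3\rho$ covers area $O(\rho^{p-1})$ of $\Sigma$. We can therefore fix an integer $n=\Omega(\rho^{-(p-1)})$ such that no $n$ such balls cover $\Sigma$.

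Go through the levels $\Delta=\Delta_0,\Delta_0+d,\ldots$ that do not exceed $\Delta_1$. There are $\Omega(\Lambda)$ of them. At each level, construct points $V_1,\ldots,V_{n+1}$ as follows.

Given $V_1,\ldots,V_j$ with $0\le j\le n$, extend the data built so far to an infinite sequence. The extension cyclically presents, at level $\Delta$, the tests (13), (14), and the holes at $V_1,\ldots,V_j$.

Some $W^*\in\Sigma$ is at distance at least $3\rho$ from these $j$ points. It passes every test presented at this level and violates those of earlier levels by at most $d$. By (P1), the whole sequence is admissible with bound $\Delta$.

The weights therefore converge on this sequence. Let $V_{j+1}$ be the hidden-layer part of the normalized limit. It is within $r$ of $W_0$ and at distance at least $\rho$ from $V_1,\ldots,V_j$. Cut the sequence at the end of a cycle, at a time $t_{j+1}$ when $W(t_{j+1})$ is within $\rho/4$ of its limit. The algorithm is causal and deterministic, so later data do not alter its weights up to that time. The last extension of the last level is left uncut.

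Within one level, the actual limits are pairwise at least $\rho$ apart. This is clear if two of them are normalized by the same permutation, and otherwise they are more than $r$ apart. Hence $W(t_1),\ldots,W(t_{n+1})$ are pairwise at least $\rho/2$ apart. Each level contributes at least $n$ updates and path length $n\rho/2$, which gives (18). ∎

*Remark 2:*

- Up to a constant factor, the algorithm visits as many separated points as an exhaustive search of $\Sigma$ at resolution $\sqrt\varepsilon$. This holds however small the fixed set $\mathcal W$ is.
- The tolerance $\varepsilon$ must be small relative to $\Delta_0$. The theorem limits improvements of [1] and makes no claim about its wider dead zone.
- Determinism is needed. Suppose $\Delta$ is known and the data are fixed in advance. An algorithm can hold a uniformly random unrefuted point of a fine net until it is refuted. The harmonic sum argument of [19] then gives $O(\log(1/\varepsilon))$ expected updates.

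### C. Matching Upper Bound

*Theorem 2:* Assume (A1) and (A2). For all sufficiently small $\varepsilon$, the algorithm of Section II-B is $\varepsilon$-accurate. On all admissible data it satisfies

$$N=O\big(\Lambda\,\varepsilon^{-(p-1)/2}\big)\quad\text{and, if }p\ge3,\quad L=O\big(\Lambda\,\varepsilon^{-(p-2)/2}\big). \tag{19}$$

The condition $p\ge3$ excludes only $m=h=1$.

*Proof:* By Lemma 1, every constraint satisfies $\gamma\le\|\nabla g\|\le H$ and $\|\nabla^2g\|\le H$. Consider one stage, with $\rho=b\sqrt\eta\le1$.

*Step 1: For $\rho\le r\le1$, the survivors meet $O(r^{-(p-1)})$ cubes of a grid of side $r$.* At each survivor $W$, some recorded $g$ has $g(W)\ge-2\eta$. Its derivative in some signed coordinate direction is at least $\gamma/\sqrt p$. Call that direction the type of $W$.

Let $W,W'$ be survivors of the same type in one row of cubes parallel to that direction, with $W'$ ahead of $W$ by $q\ge0$. Taylor's formula in the convex set $\mathcal W$ gives

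$$-\eta\ge g(W')\ge-2\eta+\frac{\gamma q}{\sqrt p}-H\sqrt p\,r-\frac H2(q^2+pr^2).$$

Since $\eta=O(r)$, either $q=O(r)$ or $q\ge\gamma/(H\sqrt p)$. Thus the survivors of this type occupy $O(1)$ cubes in each of $O(r^{-(p-1)})$ rows. There are $2p$ types.

*Step 2: Upper bound on the volume of $P_Q$.* Suppose $P_Q$ contains a ball of radius $q$. By (5), some recorded constraint has $\ell_{g,Q}\ge-9\eta/4$ at the center. Then (6) gives $\gamma q\le2\eta$. The volume of a convex body is at most its inradius times its surface area, and surface area is monotone under inclusion of convex bodies. Hence $\operatorname{vol}P_Q=O(\rho^{p-1}\eta)$ at the start of the stage.

By (5), the answer to a query has $\ell_{g,Q}>-\eta/4$ at the centroid, so it cuts off the centroid. Grünbaum's theorem [15] states that each half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. A cube that is live after $j$ rounds therefore has

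$$\operatorname{vol}P_Q=O\big((1-1/e)^j\rho^{p-1}\eta\big). \tag{20}$$

*Step 3: Lower bound on the volume of $P_Q$.* Let $M\ge1$ and $0\le l\le p-1$. Suppose that survivors $V_0,\ldots,V_l$, with $V_0\in Q$, lie in a cube of side $M\rho$. Suppose also that each is at distance at least $\rho$ from the affine hull of its predecessors.

Shrink their simplex toward $V_0$ by the factor $1/(2M^2)$, and call the result $T$. It lies in $\mathcal W$ and within $\rho/2$ of $V_0$ in each coordinate. At its vertices, the Hessian bound gives, for every recorded $g$,

$$g\le-\eta+\frac H2\cdot\frac{pM^2\rho^2}{2M^2}\le-\frac{3\eta}4.$$

Thus $\ell_{g,Q}\le-\eta/2$ on $T$. Let $\mathcal B$ be a fixed ball in $\mathcal W$. For a small enough constant $b'>0$, the set $(1-b'\eta)T+b'\eta\mathcal B$ lies in $\mathcal W$ and within $\min(\rho/2,\eta/(4H))$ of $T$. It therefore lies in $P_Q$, and

$$\operatorname{vol}P_Q=\Omega\big((\rho/M^2)^l\eta^{p-l}\big). \tag{21}$$

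*Step 4: Queries in a stage.* With $l=0$, (21) shows that $P_Q$ has positive volume for every live cube. Together with (20), it shows that the stage has $O(1+\log(1/\rho))$ rounds.

With $l=p-1$, (20) and (21) are incompatible once $j\ge\beta(1+\log M)$, for a suitable constant $\beta$. After that many rounds, a greedy choice of $V_0,V_1,\ldots$ in any cube of side $M\rho$ stops with at most $p-1$ points. The survivors in that cube are then within $\rho$ of an affine subspace of dimension at most $p-2$. They meet $O(M^{p-2})$ cubes of side $\rho$.

If $M\rho\le1$, Step 1 now bounds the number of live cubes by

$$O\big(M^{p-2}(M\rho)^{-(p-1)}\big)=O\big(\rho^{-(p-1)}/M\big).$$

Take $M=\min(e^{j/\beta-1},1/\rho)$ for $j\ge\beta$, and use Step 1 directly for $j<\beta$. The number of live cubes after $j$ rounds is

$$n_j=O\big(\rho^{-(p-1)}\max(e^{-j/\beta},\rho)\big). \tag{22}$$

Summing over the $O(1+\log(1/\rho))$ rounds gives $O(\rho^{-(p-1)})$ queries.

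*Step 5: Path length in a stage.* Suppose two successively queried cubes have a smallest common grid ancestor of side $2r$. The move between them has length $O(r)$. It enters a cube of side $r$ that contains a survivor and has not been entered in this round. For $p\ge3$, Step 1 bounds the length of a round that starts with $n_j\ge1$ live cubes by

$$O\Big(1+\sum_{r=2^i\rho\le1}r\min(n_j,r^{-(p-1)})\Big)=O\big(n_j^{(p-2)/(p-1)}\big).$$

By (22), the sum over the rounds is $O(\rho^{-(p-2)})$.

*Step 6: All stages and dead zones.* The stage bounds form geometric series, and the last stage has $\eta>\varepsilon/4$. One value of $\hat\Delta$ thus costs $O(\varepsilon^{-(p-1)/2})$ queries and, for $p\ge3$, length $O(\varepsilon^{-(p-2)/2})$.

If all its stages finish, then $-\varepsilon/2<F(W^*)\le\Delta-\hat\Delta$. The increased estimate therefore still satisfies $\hat\Delta\le\Delta+\varepsilon$. So at most $2\Lambda$ values of $\hat\Delta$ are used, which proves (19). Some query is never answered, and the weights are constant from then on. Lemma 1b) gives (3). ∎

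*Remark 3:* Assumption (A2) is used only to bound the gradients from below. Without it, run the same search on $\mathcal W\times[0,1]$ with the constraints $g(W)+w$, where $w$ is a dummy coordinate, and still wait for $g(W)>0$ at each query. These constraints have gradient norm at least one. Hence (A1) alone gives $N=O(\Lambda\varepsilon^{-p/2})$.

### D. Growth of the Weight Error

When the dead zone starts at its ideal value, the Lyapunov inequality of [1] implies $\|W(t)-W^*\|\le\|W(1)-W^*\|$. The next theorem gives the best replacement for this bound at small tolerances.

*Theorem 3:* Assume (A1), $\Delta_0=\Delta_1=\Delta$, and $\mathcal C=\{C^*\}$.

a) Let $W_0$ be generic and $\alpha<2$. For all sufficiently small $\varepsilon$, every $\varepsilon$-accurate algorithm with $W(1)=W_0$ has admissible data, with a teacher $W^*$, such that $\|W_0-W^*\|=\varepsilon^{1/4}$ and

$$\lim_{t\to\infty}\|W(t)-W^*\|\ge\alpha\|W_0-W^*\|.$$

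b) For every $W_0\in\mathcal W$ and $\varepsilon>0$, some $\varepsilon$-accurate algorithm with $W(1)=W_0$ always satisfies $\|W(t)-W^*\|\le2\|W_0-W^*\|$.

*Proof:* a) Build the tests with $\delta$ so small that $2-2\delta>\alpha$, and put $\rho=\varepsilon^{1/4}$. Cyclically present (13), (14), and the hole at $W_0$ of depth $(1-\delta)\kappa\rho^2$. By (12) and (P1), every point of $\Sigma$ at distance $\rho$ from $W_0$ is a teacher for these same data. Such points exist for small $\rho$ because $p\ge2$.

Let $V=\lim W(t)$. If $\|V-W_0\|\ge3\rho$, any of these teachers proves the claim. Otherwise, for small $\varepsilon$, the limit is already normalized, and (17) gives $\|V-W_0\|\ge(1-2\delta)\rho$.

By (P2) for (14), the component of $V-W_0$ normal to $\Sigma$ at $W_0$ is $O(\varepsilon+\rho^2)=O(\rho^2)$. Hence one of the teachers is within $O(\rho^2)$ of

$$W_0-\rho\,\frac{V-W_0}{\|V-W_0\|}.$$

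Its distance from $V$ is at least $(2-2\delta-O(\rho))\rho$, which exceeds $\alpha\rho$ for small $\varepsilon$. The constants here may also depend on $W_0$ and $\delta$.

b) Keep the current $W$ until $\|y_t(W,C^*)-u(t)\|_\infty>\Delta+\varepsilon$. Then move to a point of $\mathcal W$ nearest to $W_0$ among those that fit all samples so far within $\Delta$. The teacher is a candidate, so $\|W(t)-W_0\|\le\|W^*-W_0\|$, and the triangle inequality gives the factor two.

By Lemma 1a), the selected points are pairwise at least $\varepsilon/H$ apart. There are therefore finitely many, and Lemma 1b) gives (3). ∎

## IV. Examples

The following examples are consequences of the theorems; no simulations are used.

*Example 1 (One Context Weight):* Let $m=1$, with $C^*$ and $\Delta$ known. If the context weight is known to be zero, the input weights that fit the data within $\Delta+\varepsilon$ form a convex set of volume $\Omega(\varepsilon^h)$. Moving to its centroid after each violation takes $O(\log(1/\varepsilon))$ updates [14], [15].

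Now suppose that the context weight is only known to lie in $[-a,a]$, for any fixed $0<a\le1/4$. Then $p=h+1$, and the optimal number of updates is $\Theta(\varepsilon^{-h/2})$. One weak feedback connection changes the cost from logarithmic to polynomial.

*Example 2:* Table I lists the optimal exponents of $1/\varepsilon$ for the three architectures simulated in [1], under (A1) and (A2). They describe worst case real-valued data, not the binary sequences used in those simulations.

TABLE I
OPTIMAL EXPONENTS OF $1/\varepsilon$

| Architecture | $p$ | $N$, known $\Delta$ | $N$, unknown $\Delta$ | $L$, known $\Delta$ | $L$, unknown $\Delta$ |
|---|---|---|---|---|---|
| $h=1$, $m=2$ | 6 | 2.5 | 3.5 | 2 | 3 |
| $h=6$, $m=20$ | 520 | 259.5 | 260.5 | 259 | 260 |
| $h=31$, $m=100$ | 13100 | 6549.5 | 6550.5 | 6549 | 6550 |

## V. Conclusion

For ENs with small context weights and known nonzero output weights, a deterministic algorithm can bring the asymptotic error within $\varepsilon$ of a known disturbance bound with $\Theta(\varepsilon^{-(p-1)/2})$ updates in the worst case, and no fewer. Estimating the bound multiplies this cost by $\Theta(1/\varepsilon)$. With a known bound and a fixed output layer, a nonincreasing weight error is unattainable from generic initial weights at small tolerances, and the best growth factor tends to two.

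Two questions remain open. Under contraction alone, the update exponent for a known bound is only located between $(p-1)/2$ and $p/2$. When the true output layer is also unknown, the lower bounds still apply, but no matching upper bound is proved here.
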